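\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\loopt}{{\scriptstyle\mathrm{LOOP}}}
\newcommand{\stemt}{{\scriptstyle\mathrm{STEM}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Rounded Geometric Series Decide Termination of\\
Integer Linear Loop Programs up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Termination of linear loop programs (no stem, nondeterministic updates) is
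undecidable over the integers. We show that it is decidable up to an additive
constant. An algorithm either finds an infinite integer execution, or proves
that the program terminates once its inequalities are tightened by a constant
$c$ while its equations are kept. The constant is computed from the coefficient
matrix. The executions found are roundings of sums of geometric series. We can
also decide whether some integer execution keeps the slack of each constraint
eventually constant or drives it to infinity. Both results follow from a
decision procedure for termination of loops with deterministic integer variables
and nondeterministic real variables. Finally, for lasso programs the existence
of an integer geometric nontermination argument in the sense of Leike and
Heizmann is NP-complete for one series and undecidable for two.
\end{abstract}

\section{Introduction}

A linear lasso program consists of a stem and a loop, each given by a
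conjunction of linear constraints. Leike and Heizmann~\cite{LH14,LH18} prove
nontermination of such programs by exhibiting an execution that is a geometric
series, or a sum of several. Over the reals, the search for a fixed number of
series is decidable. Over the integers they require all data to be integral,
including the ratios of the series, and they ask whether the resulting nonlinear
constraints are decidable~\cite[Section~5.2]{LH14}.

The integers have since turned out to be the hard case. For programs without a
stem, termination is decidable over the reals and the
rationals~\cite{KOWa,WT,ZZG}, and undecidable over the integers~\cite{KOWb,ZZG}.
Over the integers it is even $\Pi^0_2$-complete~\cite{ZZG}, so no checkable kind
of nontermination argument can be complete. The known decision procedures
restrict the program, for example to deterministic affine updates~\cite{HOW} or
to octagonal constraints~\cite{BIK}.

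We keep the loop arbitrary and introduce \emph{rounded geometric nontermination
arguments}. Such an argument consists of a real sum of geometric series with
algebraic ratios, which is rounded to the integers in a way that preserves the
equations of the program. Call the difference between the two sides of a
constraint its \emph{slack}. For programs without a stem we prove the following.
\begin{itemize}
\item The existence of a rounded argument is decidable. One exists whenever
there is an infinite integer execution in which each slack is eventually
constant or eventually at least $c$, where $c$ depends only on the coefficient
matrix (Theorem~\ref{thm:main}). This covers every integer geometric
nontermination argument, with any number of series.
\item Add the same integer $k$ to the right-hand sides of all inequalities, and
keep the equations. A single algorithm decides integer termination for all but
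at most $c$ values of $k$ (Corollary~\ref{cor:gap}).
\item Termination is decidable for loops that combine integer variables under a
deterministic affine update with real variables under arbitrary linear
constraints (Theorem~\ref{thm:mixed}). This contains both the decidability
theorem of~\cite{HOW} and the one for the reals of~\cite{KOWa}.
\end{itemize}
For programs with a stem we answer the question of Leike and Heizmann
(Theorem~\ref{thm:lasso}). With one series the problem is NP-complete, which
follows directly from a theorem of Mansutti and Starchak~\cite{MS}. We prove
that it is undecidable with two series, and also when their number is
unrestricted.

\section{Preliminaries}

\begin{definition}[Linear lasso program]
A \emph{linear lasso program} is a pair $(\stemt,\loopt)$ of relations between
states $x$ and $x'$, each defined by weak linear inequalities with integer
coefficients. We write $\loopt$ as $A_0x+A_1x'\le b$, where an equation counts
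as two rows. An \emph{infinite execution} takes one step in $\stemt$ and then
infinitely many in $\loopt$. A \emph{linear loop program} has no stem: its
infinite executions are the sequences whose consecutive states are related by
$\loopt$.
\end{definition}

A loop program may start anywhere. Hence it suffices to satisfy its constraints
eventually, and we may always pass to a tail of a sequence.

Let $\sigma$ be the shift, $(\sigma x)(t)=x(t+1)$. A matrix $B(z)$ of polynomials
acts on sequences as $B(\sigma)$. Put $A(z)=A_0+zA_1$. The \emph{slack} of a
sequence $x$ is $s=b-A(\sigma)x$.

An \emph{exponential polynomial} is a finite sum of \emph{terms}
$\gamma\mu^t\binom tk$ with $\gamma,\mu\in\C\setminus\{0\}$ and distinct pairs
$(\mu,k)$. Such a term has \emph{base} $\mu$, \emph{degree} $k$ and
\emph{growth} $(|\mu|,k)$. Growths are ordered lexicographically, and the growth
of a nonzero sum is the largest growth of its terms. The terms with base $\mu$
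form the \emph{$\mu$-component}. An exponential polynomial is \emph{regular} if
all its bases are positive reals. For vectors, these notions apply to each
coordinate.

For a polynomial $R$, the operator $R(\sigma)$ acts on each component
separately. It does not raise the degree of the $\mu$-component, and it
multiplies the coefficient of highest degree by $R(\mu)$. If $R\ne0$, it is
surjective on $\mu^t\C[t]$.

\begin{definition}
A real exponential polynomial is \emph{led} if it is zero, or if one of its
terms of maximal growth has a positive base and a positive coefficient. It is
\emph{strictly led} if it is zero, or if moreover this coefficient exceeds the
sum of the absolute values of the other coefficients of the same growth.
\end{definition}

A strictly led sequence is eventually nonnegative. It tends to infinity if its
growth exceeds $(1,0)$.

\begin{lemma}[Elimination]\label{lem:elim}
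For real polynomial matrices $B,C$ there is a real polynomial matrix $B'$ with
the following properties. If $B(\sigma)s+C(\sigma)w=0$, then $B'(\sigma)s=0$.
Every real regular $s$ with $B'(\sigma)s=0$ extends to a real regular solution
$(s,w)$ that has no further bases.
\end{lemma}
\begin{proof}
Let $UCV$ be the Smith normal form of $C$. Let $B'$ consist of the rows of $UB$
in which $UCV$ is zero. Each other row determines the image of one coordinate of
$V^{-1}(\sigma)w$ under a nonzero polynomial in $\sigma$, and can be solved by
surjectivity.
\end{proof}

\section{Geometric Nontermination Arguments over the Integers}

The following definition is the integer version of the one in~\cite{LH18}. The
arguments of~\cite{LH14} are those with $k=1$ and $\lambda_1>0$.

\begin{definition}
An \emph{integer geometric nontermination argument of size $k$} consists of
integer vectors $x_0,x_1,y_1,\dots,y_k$ and numbers
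$\lambda_1,\dots,\lambda_k,\mu_1,\dots,\mu_{k-1}\in\N$ such that, with
$\mu_0=0$ and $y_0=0$,
\begin{itemize}
\setlength{\itemindent}{3em}
\item[(init)] $(x_0,x_1)\in\stemt$,
\item[(point)] $(x_1,\,x_1+y_1+\dots+y_k)\in\loopt$,
\item[(ray)] $A_0y_i+A_1(\lambda_iy_i+\mu_{i-1}y_{i-1})\le0$ for $1\le i\le k$.
\end{itemize}
\end{definition}

It represents the execution whose first increment is $y_1+\dots+y_k$, and in
which each increment arises from the previous one by substituting
$\lambda_iy_i+\mu_{i-1}y_{i-1}$ for $y_i$. By (ray), all slacks of this
execution are nondecreasing.

\begin{theorem}\label{thm:lasso}
The problem whether a linear lasso program has an integer geometric
nontermination argument is
\begin{enumerate}[(a)]
\item NP-complete for size one, with or without the condition $\lambda_1>0$,
\item undecidable for size two, and
\item undecidable if the size is unrestricted.
\end{enumerate}
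\end{theorem}
\begin{proof}
(a) The only nonlinear operation is multiplication by the single variable
$\lambda_1$. Satisfiability of existential Presburger formulas with
multiplication by one distinguished variable is in NP~\cite{MS}. The problem is
NP-hard because the stem can be any integer linear program.

For (b) and (c) we reduce from solvability over $\N$ of a system of equations
that are linear in $v_1,\dots,v_n,v_1^2,\dots,v_n^2$. Products can be expressed
by squares, so this problem is undecidable~\cite{Mat}.

A \emph{register} is a list of program variables $r_0,\dots,r_L$ for which
$\loopt$ contains $r_0\ge0$ and $r_j'=r_{j+1}$ for $j<L$. Its \emph{content}
consists of the values $R_j$ of $r_{j+1}-r_j$ in the state $x_1$. The stem can
impose any linear constraints on the contents. For a register, (point) and (ray)
say that $r_0\ge0$ in $x_1$ and that, for $j<L$,
\begin{equation}\label{eq:reg}
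R_j=\sum_iy_i[r_j],\qquad y_i[r_0]\ge0,\qquad
y_i[r_{j+1}]=\lambda_iy_i[r_j]+\mu_{i-1}y_{i-1}[r_j].
\end{equation}

(b) Let $N=3\cdot2^{n+1}+4$, $L=2N+1$ and $\mu=\mu_1$. By \eqref{eq:reg}, the
possible contents are the combinations, with coefficients in $\N$, of two
nonnegative sequences $F$ and $G$. Here $G_j=\lambda_2^j$ and
\[
F_0=1,\qquad F_1=\lambda_1+\mu,\qquad
F_2=\lambda_1^2+\mu(\lambda_1+\lambda_2)=F_1^2-\mu(F_1-\lambda_2).
\]
We use two special registers with contents $U$ and $V$. The stem requires
$U_0=V_0=1$, $2\le U_1<V_1$ and $U_2<V_1$, and $R_1<V_1$ for every other
register. Then $\{U,V\}=\{F,G\}$. If $U=F$, then
$\mu\lambda_2\le U_2<\lambda_2$, so $\mu=0$. With $B=U_1$ we get in both cases
\[
U_j=B^j,\qquad V_2=V_1^2-\mu(V_1-B).
\]
Every other content is a multiple of $U$, because $R_1<V_1$. Thus
$R_j=R_0B^j$.

Take one register for each $v_i$ and one for each of the new unknowns $w_{ij}$,
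$1\le i\le j\le n$, and identify the unknown with $R_0$. Put
\[
X=\sum_iv_iB^{3\cdot2^i},\qquad Y=\sum_{i\le j}w_{ij}B^{3(2^i+2^j)}.
\]
The following constraints are linear in the contents, and we add them to the
stem:
\[
v_i<B,\qquad w_{ij}<B^3,\qquad V_1=B^N+X,\qquad V_2=B^{2N}+2B^NX+Y.
\]
They give $Y=X^2-\mu(V_1-B)$. The numbers $2^i+2^j$ are distinct and
$2v_iv_j<B^3$, so the $v_i^2$ and $2v_iv_j$ are the digits of $X^2$ in base
$B^3$. In particular $X^2<B^{N-1}\le V_1-B$. Since $Y\ge0$, we get $\mu=0$ and
$Y=X^2$, and hence $w_{ii}=v_i^2$. Finally we add the given equations to the
stem, with $w_{ii}$ in place of $v_i^2$.

An argument of size two now yields a solution. Conversely, a solution yields an
argument with $\lambda_1=B>\max(1,v_1,\dots,v_n)$, $\lambda_2=B^N+X$ and
$\mu=0$.

(c) A \emph{gadget} is a register with $L=4$ together with a variable $e$. We
add $e\ge-1$, $e'=0$ and $r_1\ge e$ to $\loopt$, and $e=-1$ and $R_0=1$ to the
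conditions that the stem imposes on $x_1$.

The numbers $y_i[e]$ are nonnegative with sum $1$, and so are the numbers
$y_i[r_0]$. Let $y_l[e]=1$. The constraint $e'=0$ forces $\lambda_l=0$, and
$\mu_l=0$ if $l<k$. Now $1\le y_l[r_1]=\mu_{l-1}y_{l-1}[r_0]$, so
$y_{l-1}[r_0]=1$ and $\mu_{l-1}\ge1$. By induction on $i$ in \eqref{eq:reg}, the
vector $y_i$ vanishes on the register for $i<l-1$ and for $i>l$. With
$\lambda=\lambda_{l-1}$ and $a=\lambda+\mu_{l-1}$ we obtain
\[
(R_1,R_2,R_3)=(a,a\lambda,a\lambda^2),\qquad a>\lambda\ge0.
\]
Conversely, every such triple is realized by two series. Different gadgets can
be realized independently, by separating their series with $\mu_i=0$.

Take two gadgets with contents $R$ and $\tilde R$, and require
$\tilde R_1=R_1+1$ and $0\le\tilde R_2-R_2<R_1$. Since
$\tilde R_2-R_2=a(\tilde\lambda-\lambda)+\tilde\lambda$ and $\lambda<a$, this
forces $\tilde\lambda=\lambda$. Hence
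$(\tilde R_2-R_2,\tilde R_3-R_3)=(\lambda,\lambda^2)$, and every $\lambda\in\N$
is possible. With one such pair of gadgets for each $v_i$, the stem can state
the given equations.
\end{proof}

\section{Rounded Geometric Nontermination Arguments}

From now on, all programs are loop programs. Rounding each coordinate of a real
execution destroys its equations. We therefore split a solution of the equations
into a deterministic part, which has to lie in a lattice, and a free part, which
can be rounded.

\begin{lemma}[Parametrization]\label{lem:param}
From an integer polynomial matrix $E$ one can compute $S\in\Z^{d\times d}$, a
rational matrix $L$ and an integer polynomial matrix $P$ such that:
\begin{enumerate}[(i)]
\item $EP=0$, and $LS^ta+P(\sigma)u$ solves $E(\sigma)x=0$ for all $a\in\R^d$
and all real sequences $u$;
\item every integer solution of $E(\sigma)x=0$ has this form with $a\in\Z^d$;
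\item for each $a\in\Z^d$ one can compute an eventually periodic rational
sequence $w$ such that $LS^ta+P(\sigma)w$ is integral.
\end{enumerate}
\end{lemma}
\begin{proof}
The Smith normal form over $\Q[z]$ turns the system into scalar recurrences and
unconstrained sequences. Hence each solution is uniquely of the form
$x=L_0S_0^t\alpha+P(\sigma)u$ with rational $L_0,S_0,P$ and $EP=0$. Moreover
$S_0^t\alpha=(F(\sigma)x)(t)$ and $u=F'(\sigma)x$ for rational polynomial
matrices $F,F'$. Scale $\alpha$ and $u$ so that $F$ and $P$ are integral.

Let $\Lambda$ be the group of all $\alpha$ that belong to integer solutions. It
is invariant under $S_0$ and lies in
$\Lambda_0=\{\alpha\mid S_0^t\alpha\text{ is integral for all }t\ge0\}$.

We first compute $\Lambda_0$. Let $\chi$ be the product, with multiplicities, of
those monic irreducible factors of the characteristic polynomial of $S_0$ that
have integer coefficients. Since $S_0$ preserves the lattice $\Lambda_0$, its
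characteristic polynomial on the span of $\Lambda_0$ is integral, and it divides
$\chi$ by Gauss's lemma. Thus $\alpha\in\Lambda_0$ iff $\chi(S_0)\alpha=0$ and
$S_0^t\alpha$ is integral for $t<\deg\chi$.

Let $D$ be a common denominator of $L_0$ and $F'$. A vector $\alpha\in\Lambda_0$
lies in $\Lambda$ iff $L_0S_0^t\alpha+P(\sigma)u$ is integral for some $u$ with
entries in $\frac1D\Z$. Integrality at time $t$ depends only on $S_0^t\alpha$
modulo $D\Lambda_0$ and on $u(t),\dots,u(t+\deg P)$ modulo $1$. So the condition
asks for an infinite path in a finite graph. It can be decided for each class
modulo $D\Lambda_0$, and the path can be chosen eventually periodic. This
computes $\Lambda$. Expressing $S_0$ and $L_0$ in a basis of $\Lambda$ gives $S$
and $L$.
\end{proof}

For a set $I$ of rows of $\loopt$, let $A_I$ be the corresponding part of
$A(z)$. The slacks in $I$ are constant iff $(\sigma-1)A_I(\sigma)x=0$. Fix the
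matrices $S_I,L_I,P_I$ that Lemma~\ref{lem:param} gives for $E=(z-1)A_I$. Note
that $A_IP_I=0$.

For each $I$ and each row of $A(z)P_I(z)$, add up the absolute values of all
coefficients in that row. The \emph{rounding constant} $c$ is the largest of
these sums. It does not depend on $b$. Let $\mathbf e_I$ be the vector that is
$0$ in the rows of $I$ and $1$ in the other rows.

\begin{definition}\label{def:rounded}
A tuple $(I,p,a,u)$ is a \emph{rounded geometric nontermination argument} if the
following conditions hold.
\begin{itemize}
\setlength{\itemindent}{3em}
\item[(domain)] $I$ is a set of rows, $p\ge1$ is an integer, $a$ is an integer
vector, and $u$ is a real exponential polynomial with algebraic bases and
coefficients.
\item[(margin)] Let $s$ be the slack of $\hat x=L_IS_I^ta+P_I(\sigma)u$. For
$0\le i<p$, every coordinate of $t\mapsto s(pt+i)-c\,\mathbf e_I$ is a strictly
led exponential polynomial.
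\end{itemize}
\end{definition}

Checking a given tuple takes finitely many comparisons of algebraic numbers.

\begin{theorem}[Soundness]\label{thm:sound}
Let $(I,p,a,u)$ be a rounded geometric nontermination argument for a linear loop
program, and let $w$ be as in Lemma~\ref{lem:param}(iii). Then a tail of
\[
x=L_IS_I^ta+P_I(\sigma)\bigl(w+\lfloor u-w\rfloor\bigr)
\]
is an infinite integer execution.
\end{theorem}
\begin{proof}
The sequence $x$ is integral by the choice of $w$ and because $P_I$ is integral.
We have $\hat x-x=P_I(\sigma)\theta$, where $\theta$ has entries in $[0,1)$. So
the slacks of $x$ and $\hat x$ agree in the rows of $I$ and differ by at most
$c$ in the others. By (margin), the slack of $x$ is eventually nonnegative.
\end{proof}

\begin{example}
Consider the loop
\[
x\ge1,\qquad n'=n+1,\qquad 3x\le2x'\le3x+n.
\]
In every infinite execution, $x(t)/(3/2)^t$ converges to a positive limit. Hence
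$x$ satisfies no recurrence with a monic integer polynomial, and there is no
integer geometric nontermination argument of any size.

Let $I$ consist of the two rows of the equation, so that $n$ is the
deterministic part and $x$ is free. For $n(t)=t$ and $u(t)=(3/2)^t-t/2$, the
other three slacks are $u(t)-1$, $t/2-1$ and $t/2+1$. This is a rounded
argument, and $(\lfloor u(t)\rfloor,t)_{t\ge6}$ is an infinite execution.
\end{example}

\section{Mixed Loop Programs}

In Definition~\ref{def:rounded} only the deterministic part has to be integral.
This leads to the following class of programs.

\begin{definition}[Mixed loop program]
A \emph{mixed loop program} has integer variables $a$ and real variables $u$.
Its loop consists of an update $a'=Sa+g$ with integral $S$ and $g$, and of weak
linear inequalities in $a,u,u'$ with rational coefficients. For a set $J$ of
these inequalities, a \emph{$J$-execution} is an infinite execution in which the
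slacks of the rows in $J$ tend to infinity.
\end{definition}

\begin{theorem}\label{thm:mixed}
It is decidable whether a mixed loop program has a $J$-execution. In particular,
termination of mixed loop programs is decidable. If there is a $J$-execution,
then there is one that is an exponential polynomial with algebraic bases and
coefficients, and whose slacks are strictly led on each residue class modulo
some $p\ge1$.
\end{theorem}

The rest of this section proves the theorem.

\subsection{Regular Solutions}

The next lemma is a variant of the theorem of Karimov, Ouaknine and Worrell that
a nonterminating real loop has a regular execution~\cite[Theorem~1]{KOWa}. We
need real coefficients, and we need to preserve nonvanishing and divergence, so
we give a direct proof.

\begin{lemma}\label{lem:regular}
Let $B$ be a real polynomial matrix and $s$ a real solution of $B(\sigma)s=0$.
Then there is a real regular solution $r$ such that, for each coordinate $j$ in
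which $s_j$ is eventually nonnegative,
\begin{enumerate}[(i)]
\item $r_j$ is eventually nonnegative,
\item $r_j\ne0$ unless $s_j$ is eventually zero, and
\item $\sum_tr_j(t)=\infty$ if $\sum_ts_j(t)=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Pass to a tail, substitute zero for the coordinates that are eventually zero,
and remove by Lemma~\ref{lem:elim} those that are not eventually nonnegative.
Now $s\ge0$ and no coordinate is eventually zero. We prove the following claim
by induction on the number of coordinates.
\begin{quote}
Let $0<\Theta\le\infty$, and let $\sum_ts(t)\Theta^{-t}$ converge if
$\Theta<\infty$. Then $r$ can be chosen with all bases less than $\Theta$.
\end{quote}
The claim is trivial if there are no coordinates. We use the induction
hypothesis as follows. Suppose that $K$ is a nonempty set of coordinates and
that the others satisfy the assumption for $\theta$ in place of $\Theta$.
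Eliminate $K$, apply the hypothesis, and extend the result by
Lemma~\ref{lem:elim}. This gives a regular solution $r'$ with bases less than
$\theta$ that satisfies (i)--(iii) outside $K$. We call this \emph{dropping $K$
below $\theta$}.

Let $\rho=\limsup_t|s(t)|^{1/t}$. Then $\rho\le\Theta$.

\smallskip\noindent
\emph{Case 1: $0<\rho<\infty$, and
$K=\{j\mid\sum_ts_j(t)\rho^{-t}=\infty\}$ is nonempty.}
Then $\rho<\Theta$. For real $z>\rho$ put $\hat s(z)=\sum_ts(t)z^{-t-1}$. Then
$\hat s(z)\ge0$, and $B(z)\hat s(z)=h(z)$ for a vector $h$ of polynomials. For
$j\in K$ we have $\hat s_j(z)\to\infty$ as $z\downarrow\rho$.

Order the field $\R(z)$ by the sign as $z\downarrow\rho$, and consider the
system $Bv=h$, $v\ge0$ over this field. Fix $j\in K$ and eliminate all unknowns
except $v_j$ by the Fourier--Motzkin method. Only finitely many signs are used,
so the elimination is also valid for each real $z$ slightly above $\rho$, where
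$\hat s(z)$ is a solution. Hence the system is solvable over $\R(z)$, and every
resulting upper bound on $v_j$ has a pole at $\rho$. So there is a solution in
which $v_j$ has a pole. By averaging over $j\in K$ we get a solution $v\ge0$
with a pole in every coordinate of $K$. Put
\[
q(t)=\operatorname{Res}_{z=\rho}z^tv(z).
\]
Then $B(\sigma)q=0$, because $z^th(z)$ has no pole. If $v_j$ has a pole, then
$q_j$ is $\rho^t$ times a polynomial with positive leading coefficient.
Otherwise $q_j=0$. Drop $K$ below $\rho$ and let $r=q+r'$. Property (iii) holds
on $K$ because $\sum_ts_j(t)=\infty$ implies $\rho\ge1$.

\smallskip\noindent
\emph{Case 2: $\rho\in\{0,\infty\}$, or $\sum_ts(t)\rho^{-t}$ converges.}
Order $\R(z)$ by the sign as $z\uparrow\rho$ if $\rho>0$, and as $z\downarrow0$
if $\rho=0$. We show that $Bv=0$ has a nonzero solution $v\ge0$ over $\R(z)$.

Otherwise Gordan's theorem, which holds over every ordered field, gives a
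combination of the rows of $B$ whose entries are all positive. After clearing
denominators we have a relation $\sum_jc_j(\sigma)s_j=0$, in which all $c_j$ are
polynomials that are positive in the chosen order. Let $\delta\ge1$ bound their
degrees.

If $\rho=\infty$, the leading coefficients of the $c_j$ are positive. Then
$f(t)=\sum_js_j(t+\deg c_j)$ satisfies $f(t)\le C\sum_{i=1}^\delta f(t-i)$ for
some $C$ and all $t\ge\delta$. So $s$ grows at most exponentially, a
contradiction.

If $\rho=0$, the lowest coefficient of $c_j$, say that of $z^{e_j}$, is
positive. Then $f(t)=\sum_js_j(t+e_j)$ satisfies
$f(t)\le C\sum_{i=1}^\delta f(t+i)$. Each positive value of $f$ is followed
within $\delta$ steps by one that is at least $1/(C\delta)$ times as large. So
$\rho>0$, a contradiction.

If $0<\rho<\infty$, rescale so that $\rho=1$. Then $s$ is summable, and
$c_j=(1-z)^{k_j}g_j$ with $g_j(1)>0$. Let $\kappa(t)=e^{-\eta|t|}$ on $\Z$, with
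$\eta>0$ so small that $g_j(\sigma)\kappa\ge\frac12g_j(1)\kappa$ for all $j$.
Extend $s$ by zero to $\Z$, so that $\sum_jc_j(\sigma)s_j$ has finite support.
The convolutions $f_j=(g_j(\sigma)\kappa)*s_j$ are summable, and for $t\ge0$
\[
f_j\ge\tfrac12g_j(1)\,s_j,\qquad\sum_j(1-\sigma)^{k_j}f_j=O(e^{-\eta t}).
\]
Sum this relation from $t$ to infinity. Every positive $k_j$ decreases by one,
and every $f_j$ with $k_j=0$ is replaced by its tail sum, which is at least
$f_j$. These tail sums are again summable, because they are nonnegative and all
other parts of the new relation are summable. Repeat until all $k_j$ are zero.
Then $s=O(e^{-\eta t})$, which contradicts $\rho=1$.

So $v$ exists. Let $K$ be its support. For all $\lambda$ close to $\rho$ on the
chosen side, $\lambda^tv(\lambda)$ is a solution that is positive on $K$ and
zero elsewhere. If $\rho>0$, first drop $K$ below $\rho$. Then choose such a
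$\lambda$ above all bases of $r'$, and above $1$ if $\rho>1$. If $\rho=0$, first
choose such a $\lambda<\Theta$, and then drop $K$ below $\lambda$. In both cases
let $r=\lambda^tv(\lambda)+r'$. Property (iii) holds on $K$ because, in Case~2,
$\sum_ts_j(t)=\infty$ implies $\rho>1$.
\end{proof}

\subsection{Candidate States}

We first normalize the mixed loop program.
\begin{enumerate}
\item Add a constant coordinate to $a$. The update becomes $a'=Sa$, and the
states satisfy $\ell a=1$ for a row vector $\ell$ with $\ell S=\ell$.
\item Replace $\Z^d$ by the lattice $S^d\Z^d$, which contains all states from
time $d$ on. In a basis of this lattice, $S$ is integral and nonsingular.
\item Combine $p$ iterations into one, with $p$ copies of the real variables and
of the rows. Here $p$ is a common multiple of the orders of the eigenvalues of
$S$ that are roots of unity.
\end{enumerate}
Interleaving $p$ exponential polynomials gives an exponential polynomial. So it
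suffices to prove Theorem~\ref{thm:mixed}, with $p=1$, in the following
situation. The matrix $S\in\Z^{d\times d}$ is nonsingular, and $1$ is its only
eigenvalue that is a root of unity. There are $n$ real variables and $m$ rows,
and the slack is
\begin{equation}\label{eq:slack}
s=HS^ta+G(\sigma)u,\qquad G(z)=G_0+zG_1.
\end{equation}

\begin{definition}
A vector $a\in\R^d$ with $\ell a=1$ is a \emph{candidate} if there is a real
exponential polynomial $u$ such that all $s_j$ in \eqref{eq:slack} are led, and
those with $j\in J$ are nonzero and of growth greater than $(1,0)$. We call $u$
a \emph{witness} for $a$.
\end{definition}

A regular solution contains no component with a negative or complex base. An
integer state, however, may be unable to avoid such components. In the next
proof we retain them by rotating each of them onto the positive axis.

\begin{lemma}\label{lem:necessary}
If a $J$-execution starts with the integer state $a$, then $a$ is a candidate.
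\end{lemma}
\begin{proof}
Let $Z$ be the complex span of $a,Sa,S^2a,\dots$, and let $\Sigma_a$ be the set
of eigenvalues of $S$ on $Z$. Write $a=\sum_{\mu\in\Sigma_a}a_\mu$ with $a_\mu$
in the generalized eigenspace of $\mu$. For $\mu\in\Sigma_a$, the rule
$\varphi_\mu(R(S)a)=R(\mu)$ defines a linear functional on $Z$. It satisfies
$\varphi_\mu S=\mu\varphi_\mu$ and $\varphi_\mu(a_\mu)=1$.

We set up a larger linear system. For each direction
$\omega\in\{1\}\cup\{\mu/|\mu| : \mu\in\Sigma_a\}$ it has complex unknown
sequences $(\alpha^\omega,u^\omega,s^\omega)$, required to be real for
$\omega=1$, and the equations
\[
\alpha^\omega(t)\in Z,\qquad\omega\sigma\alpha^\omega=S\alpha^\omega,\qquad
s^\omega=H\alpha^\omega+G(\omega\sigma)u^\omega.
\]
It has one more real unknown $f$. We split the unknowns into real and imaginary
parts, and add the following quantities as further coordinates:
\begin{equation}\label{eq:nonneg}
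s^1_j\pm\Re s^\omega_j,\quad s^1_j\pm\Im s^\omega_j,\quad
\Re\varphi_\mu(\alpha^{\mu/|\mu|}),\quad s^1_j-f\ \ (j\in J),\quad\sigma f-f.
\end{equation}
If $J$ is empty, we omit $f$.

The given execution yields a solution of this system, namely
\[
(\alpha^\omega,u^\omega,s^\omega)(t)=\omega^{-t}\bigl(S^ta,u(t),s(t)\bigr),
\qquad f(t)=\inf_{i\ge t}\min_{j\in J}s_j(i).
\]
In it all quantities \eqref{eq:nonneg} are nonnegative,
$\varphi_\mu(\alpha^{\mu/|\mu|}(t))=|\mu|^t$, and $\sigma f-f$ has infinite sum.
Apply Lemma~\ref{lem:regular}, and let the same letters now denote the regular
solution. It has three properties.
\begin{itemize}
\item Each $s^1_j$ is regular and eventually nonnegative, hence led. For
$j\in J$ it tends to infinity, so its growth exceeds $(1,0)$.
\item Eventually $|s^\omega_j|\le2s^1_j$. As $s^\omega_j$ is regular, none of its
terms has larger growth than $s^1_j$, and it vanishes if $s^1_j$ does.
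\item $\varphi_\mu(\alpha^{\mu/|\mu|}(t))=\gamma_\mu|\mu|^t$ with
$\Re\gamma_\mu>0$. For positive $\mu$, the number $\gamma_\mu$ is real.
\end{itemize}

We now collect triples $(\alpha,u,s)$ that have a single base and satisfy
$\sigma\alpha=S\alpha$ and $s=H\alpha+G(\sigma)u$. Take all components of the
triple for $\omega=1$. For each $\mu\in\Sigma_a$ with $\omega=\mu/|\mu|\ne1$,
also take $\omega^t$ times the $|\mu|$-component of the triple for $\omega$.

A collected triple whose base is not in $\Sigma_a$ has $\alpha=0$. The one with
base $\mu\in\Sigma_a$ has $\alpha(0)=R(S)a_\mu$ for a polynomial $R$ with
$R(\mu)=\gamma_\mu$, and $R$ can be taken real if $\mu>0$. Apply
$\tilde R(\sigma)$ to this triple, where $\tilde R$ is the inverse of $R$ modulo
$(z-\mu)^d$. Then $\alpha(0)=a_\mu$. In each row the degree is unchanged, and
the top coefficient is divided by $\gamma_\mu$, which is positive if $\mu>0$.

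Add all triples and take the real part. The result has $\alpha(t)=S^ta$. Its
$j$-th slack is zero if $s^1_j$ is, and otherwise it is led and has the growth
of $s^1_j$. Thus $a$ is a candidate.
\end{proof}

\begin{lemma}\label{lem:definable}
Every candidate has a witness of degree at most $d+(m+1)(n+1)$ whose bases are
eigenvalues of $S$, apart from at most $m$ positive reals. The set of candidates
is convex, and one can compute a first-order formula over the ordered field of
reals that defines it.
\end{lemma}
\begin{proof}
Let $u$ be a witness, and let $(\lambda_j,k_j)$ be the growth of $s_j$ for each
nonzero $s_j$. Delete the components of $u$ whose base is neither an eigenvalue
of $S$ nor one of the $\lambda_j$. The result is still a witness.

To bound the degrees, fix a modulus $\lambda$. For each base $\mu$ with
$|\mu|=\lambda$, write the $\mu$-component of $u$ as
$\mu^t\sum_i\binom ti\xi_i$ with $\xi_i\in\C^n$. For $i\ge d$, the coefficient of
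$\mu^t\binom ti$ in $s$ is
\[
\gamma(\xi_i,\xi_{i+1})=(G_0+\mu G_1)\xi_i+\mu G_1\xi_{i+1}.
\]
Call $i$ \emph{critical} if $i\le d$ or if $(\lambda,i)$ is the growth of some
$s_j$. Suppose that $e,\dots,e'-1$ are not critical, where $e'-e>n$. Let $K$ be
the set of rows whose slack is zero or has growth less than $(\lambda,e)$. Then
$\gamma_K(\xi_i,\xi_{i+1})=0$ for all $i\ge e$, and all other rows have growth
at least $(\lambda,e')$. Define subspaces of $\C^n$ by
\[
W_0=\{0\},\qquad
W_{i+1}=\{\xi\mid\gamma_K(\xi,\xi')=0\text{ for some }\xi'\in W_i\}.
\]
This chain increases, and it is constant from $W_n$ on. Since the $\xi_i$ are
eventually zero, all $\xi_i$ with $i\ge e$ lie in $W_n$. Hence there are vectors
$\eta_0=\xi_e-\xi_{e'-n},\eta_1,\dots,\eta_n=0$ with
$\gamma_K(\eta_i,\eta_{i+1})=0$. Replace the segment $\xi_e,\dots,\xi_{e'}$ by
the shorter segment
\[
\xi_{e'-n}+\eta_0,\ \dots,\ \xi_{e'}+\eta_n,
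\]
which has the same first and last entry. Do this for all bases of modulus
$\lambda$ simultaneously, and take the real part.

The slacks in $K$ are unchanged. In the other rows, the coefficients of modulus
$\lambda$ and degree at least $e'$ all move down by the same amount, to degrees
that still exceed $d\ge1$. So we again have a witness. We may therefore shorten
every gap between critical indices to at most $n$. The same operation, with $e'$
beyond the degree of $u$, leaves at most $n$ indices after the last critical
one. At most $m$ critical indices exceed $d$, and the bound follows.

A witness is now described by a bounded number of real parameters, and being led
is a first-order condition on them. This gives the formula. A convex combination
of two led sequences with positive weights is led and has the larger of the two
growths, so the set of candidates is convex.
\end{proof}

A candidate need not start an infinite execution, since oscillating terms of
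maximal growth may outweigh the positive term. We shrink these terms without
leaving the lattice.

\begin{lemma}\label{lem:sufficient}
If there is an integer candidate, then there is an integer candidate with a
witness that has algebraic bases and coefficients and makes all slacks strictly
led.
\end{lemma}
\begin{proof}
Let $a$ be an integer candidate with a witness $u$ as in
Lemma~\ref{lem:definable}. The real algebraic numbers form a real closed field,
so we may take the data of $u$ to be algebraic. Let $\Sigma$ be the set of
eigenvalues of $S$ other than $1$, and put
\begin{align*}
V&=\{v\in\C^\Sigma\mid v_{\bar\mu}=\overline{v_\mu}\text{ for all }\mu\},\\
W&=\{v\in V\mid v_\mu=0\text{ whenever }|\mu|=1\},\\
\Gamma&=\{((\mu-1)R(\mu))_{\mu\in\Sigma}\mid R\in\Z[z]\}.
\end{align*}
The polynomial $\prod_{\mu\in\Sigma}(z-\mu)$ is monic, integral and squarefree.
Hence $\Gamma$ is a lattice of full rank in the real vector space $V$.

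Suppose that a linear functional $v\mapsto\sum_\mu f_\mu v_\mu$ is integral on
$\Gamma$ and vanishes on $W$. Then
$t\mapsto\sum_{|\mu|=1}f_\mu(\mu-1)\mu^t$ is a bounded integer sequence that
satisfies a linear recurrence. It is therefore eventually periodic, so its bases
are roots of unity. There are none in $\Sigma$, and thus the functional is zero.

Let $0<\varepsilon<1$. The dual lattice of $\Gamma$ is countable. By the
previous paragraph we can choose $v\in W$ on which none of its nonzero elements
vanishes, and such that $v_\mu>1$ for positive $\mu\in\Sigma$ and
$|v_\mu|<\varepsilon$ for the other $\mu\in\Sigma$. By Kronecker's approximation
theorem, $\{\tau v\mid\tau>2\}$ is dense in $V/\Gamma$. So there are a rational
$\tau>2$ and an integer polynomial $Q=1+(z-1)R$ with
\[
|Q(\mu)-\tau v_\mu|<\varepsilon\qquad\text{for all }\mu\in\Sigma.
\]
Apply $Q(\sigma)$ to the components of $(S^ta,u)$ with bases in
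$\Sigma\cup\{1\}$. Multiply the remaining components, whose bases are positive,
by $\tau$. The new initial state $Q(S)a$ is integral, and
$\ell Q(S)a=Q(1)=1$.

Consider a slack of growth $(\lambda,k)$. No degree has increased. If
$\lambda=1$, its positive coefficient of this growth is unchanged, and the other
coefficients of this growth are multiplied by factors of modulus less than
$\varepsilon$. If $\lambda\ne1$, the positive coefficient is multiplied by at
least $\tau/2$, and the others by factors of modulus at most $2\varepsilon\tau$.
For small $\varepsilon$, all slacks are strictly led and keep their growth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
By Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient}, a $J$-execution exists
iff there is an integer candidate. In that case a tail of the sequence from
Lemma~\ref{lem:sufficient} has the stated form. Khachiyan and
Porkolab~\cite{KP} give an algorithm that decides whether a convex set, defined
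by a first-order formula over the reals with integer coefficients, contains an
integer point. By Lemma~\ref{lem:definable} it applies to the set of candidates.
\end{proof}

\section{Completeness and Decidability}

We return to a linear loop program over the integers with rounding constant $c$.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}[(a)]
\item It is decidable whether a linear loop program has a rounded geometric
nontermination argument, and one can be computed if it exists.
\item Suppose that the program has an infinite integer execution in which each
slack is eventually constant or eventually at least $c$. Then it has a rounded
geometric nontermination argument.
\item It is decidable whether a linear loop program has an infinite integer
execution in which each slack is eventually constant or tends to infinity.
\end{enumerate}
\end{theorem}
\begin{proof}
For a set $I$ of rows and an integer vector $\beta$, let $M_I(\beta)$ be the
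mixed loop program with update $a'=S_Ia$ and constraints
\[
(A_0L_I+A_1L_IS_I)\,a+A(\sigma)P_I(\sigma)\,u\le\beta.
\]
Its real variables store enough consecutive values of $u$, and are linked from
one iteration to the next by equations. The constraints say that
$\hat x=L_IS_I^ta+P_I(\sigma)u$ satisfies $A(\sigma)\hat x\le\beta$.

(a) By Theorem~\ref{thm:mixed}, a rounded argument with the set $I$ exists iff
$M_I(b-c\,\mathbf e_I)$ is nonterminating, and this is decidable. There are
finitely many sets $I$. If an argument exists, enumeration finds it.

(b) Let $I$ be the set of rows whose slack is eventually constant. By
Lemma~\ref{lem:param}(ii), a tail of the execution gives an infinite execution
of $M_I(b-c\,\mathbf e_I)$.

(c) Let $J$ be the complement of $I$. An integer execution whose slacks are
eventually constant on $I$ and tend to infinity on $J$ gives a $J$-execution of
$M_I(b)$, again by Lemma~\ref{lem:param}(ii). Conversely, round a $J$-execution
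of $M_I(b)$ by the formula of Theorem~\ref{thm:sound}. The slacks in $I$ are
constant by Lemma~\ref{lem:param}(i) and do not change. The others change by at
most $c$, so they still tend to infinity. Now apply Theorem~\ref{thm:mixed} for
each $I$.
\end{proof}

A nondecreasing integer sequence is eventually constant or tends to infinity. So
by (b), a loop program with an integer geometric nontermination argument of any
size also has a rounded one.

\begin{corollary}[Termination up to an additive constant]\label{cor:gap}
Let $\mathcal P$ be a linear loop program given by equations and inequalities,
and let $c$ be its rounding constant. For $k\in\Z$, let $\mathcal P_k$ arise by
adding $k$ to the right-hand side of each inequality and keeping the equations.
\begin{enumerate}[(a)]
\item There is an algorithm that either returns a rounded geometric
nontermination argument for $\mathcal P$, or correctly reports that
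$\mathcal P_{-c}$ terminates over the integers.
\item There is an algorithm for integer termination that always halts and either
answers correctly or answers ``unknown''. For every $\mathcal P$, it answers
``unknown'' on $\mathcal P_k$ for at most $c$ values of $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $I$ be the set of rows that come from equations, and let
$N_k=M_I(b+k\,\mathbf e_I)$. If $N_k$ terminates, then so does $\mathcal P_k$, by
Lemma~\ref{lem:param}(ii). If $N_{k-c}$ is nonterminating, then $\mathcal P_k$
has a rounded argument. For (a), decide termination of $N_{-c}$. For (b), on
input $\mathcal P_k$ decide termination of $N_k$ and of $N_{k-c}$.
Nontermination of $N_k$ is monotone in $k$, so both tests are inconclusive for
at most $c$ values of $k$.
\end{proof}

When rounding loses nothing, the decision is exact.

\begin{corollary}\label{cor:diff}
Termination over the integers is decidable for linear loop programs of the
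following form. The variables are split into $a$ and $u$, and $a$ has a
deterministic update $a'=Sa+g$ with integral $S$ and $g$. Every other constraint
reads $v-w\le h(a)$, where each of $v,w$ is zero or a coordinate of $u$ or $u'$,
and $h$ is an affine function with integer coefficients.
\end{corollary}
\begin{proof}
If $v-w\le h$ and $h$ is an integer, then
$\lfloor v\rfloor-\lfloor w\rfloor\le h$. So termination is unaffected if $u$
ranges over the reals, and Theorem~\ref{thm:mixed} applies.
\end{proof}

\section{Discussion}

\subsection{Related Work}

The closest results are the two special cases of Theorem~\ref{thm:mixed}.
Without real variables, decidability is due to Hosseini, Ouaknine and
Worrell~\cite{HOW}. Our plan follows that paper and its predecessor~\cite{OSW}:
enlarge the set of nonterminating states to a convex semialgebraic set, search
it with~\cite{KP}, and move the point found to a nonterminating one. There the
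slacks are determined by the initial state. Here they also depend on an unknown
infinite sequence, which is what Lemmas~\ref{lem:necessary}
and~\ref{lem:definable} deal with.

Without integer variables, decidability is due to Karimov, Ouaknine and
Worrell~\cite{KOWa}; see~\cite{WT,ZZG} for the complexity. For programs without
equations, the decisions in Corollary~\ref{cor:gap} already follow from that
result by rounding each coordinate. Our contribution is to keep equations, and
hence assignments, exact.

Corollary~\ref{cor:diff} combines affine updates with difference constraints.
For constant bounds, difference constraints are covered by Bozga, Iosif and
Kone\v{c}n\'y~\cite{BIK}, who also treat octagonal constraints. The splitting in
Lemma~\ref{lem:param} is an integer form of the standard decomposition of a
linear system into an autonomous and a controllable part~\cite{PW}. In
Theorem~\ref{thm:lasso}(b), reading products off the digits of a power is a
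device of Matiyasevich and Robinson~\cite{MR}.

\subsection{Limits of the Method}

By Theorem~\ref{thm:main}(b), a nonterminating loop without a rounded argument
has, in each infinite integer execution, a slack that falls below $c$ infinitely
often and never becomes constant. Slacks with a given period can be handled by
unrolling the loop. All periods at once cannot: Zhao, Zhao and
Gan~\cite[Section~2]{ZZG} construct loops for which nontermination is
undecidable and equivalent to the existence of an integer cycle. Hence no sound
kind of argument whose existence is decidable covers all periodic executions.

We have not determined the complexity of our procedures or the best constant
$c$. The reductions in Theorem~\ref{thm:lasso} use the stem, and we leave open
whether the existence of an unrounded integer argument of unrestricted size is
decidable for loop programs.

\end{document}
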